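# The Worst-Case Cost of Machine Learning as Lexicographic Revision and Moderate Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The training of a binary Artificial Neural Network (ANN) traces a sequence of propositional belief sets. Aravanis showed that one lexicographic revision and one moderate contraction per parameter update reproduce this sequence, provided that no prediction changes more than once. We determine what these operations can achieve without that proviso. Say that a world *lapses* in an update if the reasoner temporarily accepts it, although the network rejects it both before and after. Suppose that a world may lapse at most $r$ times in any period of rejection. Then the worst-case number of operations needed for $T$ updates between consistent belief sets is exactly $T$ plus the size of the sparsest $(r+1)$-hop spanner of a line with $T+1$ points. This is $T(T+3)/2$ for $r=0$, $\Theta(T\log T)$ for $r=1$, $\Theta(T\log\log T)$ for $r=2$, and superlinear for every fixed $r$.

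We then give two settings in which full-batch gradient descent from a Gaussian initialization attains this worst case exactly, with high probability. Both require logarithmically many input coordinates that vanish on all training examples. The first is a sufficiently wide ReLU network with a sufficiently small learning rate, on any training set with distinct inputs and both labels. The second is a single bias-free neuron on an explicit training set, at a constant learning rate, over exponentially many updates.

## 1 Introduction

The theory of belief change describes how a rational agent takes in new information (*revision*) and gives up old information (*contraction*). Its standard account is the AGM framework [1], which Darwiche and Pearl (DP) extended to sequences of changes [10]. Two well-known operations that obey the DP principles are *lexicographic revision* [18] and *moderate contraction* [20].

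Aravanis proposed to read machine learning in these terms [3, 4]. A binary ANN with one output computes a Boolean function, and hence determines a belief set, whose worlds are the inputs that the network accepts. Training produces a sequence of such belief sets. The main result of [4] reproduces each step of the sequence by one lexicographic revision followed by one moderate contraction. It assumes a condition called (SD), which amounts to saying that no prediction changes more than once, and which is presented there as a regularity often seen in practice.

This raises two questions. How far do the two operations reach once (SD) is dropped, if we allow more of them and in any order? And how far from (SD) can actual training be?

The first question needs a second measure besides the number of operations. Otherwise, the agent could abandon all her beliefs at every update and then adopt the new ones, which is the kind of amnesia that [4] set out to avoid. We therefore also count *lapses*, that is, updates during which the agent accepts a world that the network rejects both before and after. The construction of [4] has none. For $T$ updates between consistent belief sets, we establish the following:

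- If a world may lapse at most $r$ times per period of rejection, the worst-case number of operations is exactly $T+S_{r+1}(T)$, where $S_{r+1}(T)$ is the size of a sparsest $(r+1)$-hop spanner of the line. Hence, a constant number of operations per update, even on average, forces an unbounded number of lapses. The optimal trade-off follows the inverse-Ackermann hierarchy.

- With at most two operations in each update, the best worst-case value of $r$ is $T-1$, the largest possible. With three, it is $\Theta(\log T)$.

- A randomly initialized ReLU network with one hidden layer meets these bounds exactly, with high probability, on *every* training set with distinct inputs and both labels. This requires sufficient width, a learning rate $\eta$ below a small multiple of $1/T$, and a large multiple of $\log(1/\eta)$ *blank* input coordinates, which are $0$ in every example.

- A single bias-free neuron with blank coordinates does the same on an explicit training set. Here the learning rate may be constant, and $T$ may be exponential in the number of inputs. Yet (SD) holds on the training examples themselves.

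The lower bounds allow any initial state, any input sentences, and full knowledge of the future. They also cover natural revision [9], restrained revision [8] and natural contraction [20]. They do not cover operations that create new ties among implausible worlds, such as the full-meet operations of [3].

Belief revision has been studied as a learning method by Kelly [13], by Baltag, Gierasimczuk and Smets [5], and by Schwind *et al.* [21]. Closer to our lower bound is the work of Liberatore [15], who shows that natural, restrained and lexicographic revision cannot make two worlds equally plausible, and who suggests counting the revisions needed to reach a state. That inability is the starting point of our argument. On the machine-learning side, Toneva *et al.* [22] observed that predictions are repeatedly learned and forgotten, and Gusev, Golikov and Yarotsky [11] analyse non-monotone training accuracy.

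We borrow two tools. The bounds on spanners of the line are known [2, 7, 14, 23]. The density of random subset sums is due to Lueker [16]; it was extended to Gaussian vectors by Becchetti *et al.* [6], and applied to the pruning of ANNs by Pensia *et al.* [19]. Our contributions are the exact correspondence between spanners and belief change, and the proofs that gradient descent realizes the worst case.

Section 2 fixes notation, and Section 3 recalls the change operations. Section 4 defines simulations and lapses, and Section 5 determines their exact cost. Section 6 treats gradient descent.

## 2 Formal Prerequisites

**Belief Sets:** We use a propositional language with $n$ atoms, whose set of worlds is $\mathbb M=\{0,1\}^n$. The set of worlds that satisfy a sentence $\varphi$, or a belief set $K$, is written $[\varphi]$, or $[K]$. Every subset of $\mathbb M$ has the form $[\varphi]$. A *trajectory* of length $T\geq1$ is a sequence $K_0,\dots,K_T$ of consistent belief sets. We write $W_t=[K_t]$, and call the passage from $K_{t-1}$ to $K_t$ *update $t$*.

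**Preorders:** A *state* is a total preorder $\preceq$ over $\mathbb M$. Worlds $u,v$ are *tied* if $u\preceq v$ and $v\preceq u$. The classes of tied worlds are the *levels*. The lowest level is the *bottom*; it consists of the worlds of the agent's belief set.

**Binary ANNs:** A network assigns a real *logit* to each world, and *accepts* the world iff the logit is non-negative. This is a sigmoid output with threshold $1/2$. Training means full-batch gradient descent, with learning rate $\eta$, on the sum of the cross-entropy losses of the examples. Using the mean merely rescales $\eta$. The worlds accepted after $t$ updates define $K_t$. An input coordinate is *blank* if it is $0$ in every training example, like a corner pixel in a set of centred images.

**Spanners:** An *$\ell$-hop spanner* on $\{0,\dots,T\}$ is a set $E$ of edges $(i,j)$, with $i<j$, such that any $a<b$ are joined by a directed path of at most $\ell$ edges. We write $\deg_E(t)$ for the number of edges that end at $t$, and $S_\ell(T)$ for the least size of an $\ell$-hop spanner. Clearly, $S_1(T)=T(T+1)/2$.

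Let $\alpha_\ell$ be the $\ell$-th function of the inverse-Ackermann hierarchy, and let $\alpha$ be the inverse Ackermann function [14, Section 2.1]. All these functions tend to infinity, and $\alpha_2(T)=\lceil\log_2T\rceil$, $\alpha_3(T)=\lceil\log_2\log_2T\rceil$ and $\alpha_4(T)=\log^*T$.

**Theorem 1** ([2, 7, 23]; see also [14, Section 1])**.** *For every fixed $\ell\geq2$, $S_\ell(T)=\Theta(T\alpha_\ell(T))$. Moreover, an $\ell$-hop spanner with $O(T)$ edges requires $\ell=\Omega(\alpha(T))$, and one exists with $\ell=O(\alpha(T))$.*

## 3 Iterated Belief Change

We work with the usual possible-worlds form of AGM change [12, 4].

**Definition 2 (Change).** A *change* is a passage from a state $\preceq$ with bottom $B$ to a state $\preceq'$ with bottom $B'$, such that one of the following holds for some sentence $\varphi$:

**(R)** $\quad B'=\min([\varphi],\preceq)$, with $\varphi$ consistent (*revision* by $\varphi$).

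**(C)** $\quad B'=B\cup\min([\neg\varphi],\preceq)$ (*contraction* by $\varphi$).

**Remark 3.** In every change, $B'\setminus B$ lies within one level of $\preceq$. If some world leaves the bottom, then the change is a revision, and so either $B'\subseteq B$ or $B'\cap B=\varnothing$.

**Definition 4 (Lexicographic Revision and Moderate Contraction, [18, 20]).** Lexicographic revision by $\varphi$ places the $\varphi$-worlds below the $\neg\varphi$-worlds, keeping the order within each group. Moderate contraction by $\varphi$ forms the bottom prescribed by (C). Above it come the remaining $\neg\varphi$-worlds and then the remaining $\varphi$-worlds, each group in its old order.

Both operations preserve a tie between two worlds that agree on $\varphi$. Both also satisfy the following condition, which forbids *new ties* above the bottom.

**(NT)** If $u,v\notin B'$ are tied in $\preceq'$, then they are tied in $\preceq$.

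Natural revision and natural contraction leave the order outside $B'$ untouched, and restrained revision only breaks ties there. Hence, they satisfy (NT) as well.

## 4 Following a Training Trajectory

We allow each update to unfold through any number of intermediate states.

**Definition 5 (Simulation).** A *simulation* of a trajectory consists of an initial state with bottom $W_0$ and a finite sequence of consecutive changes. The changes are divided into *blocks* $1,\dots,T$, and the bottom at the end of block $t$ is $W_t$.

**Definition 6 (Lapse).** A world $w$ *lapses* in update $t$ if $w\notin W_{t-1}\cup W_t$, but $w$ is in the bottom of some state reached in block $t$. The *lapse number* of a simulation is the least $r$ such that, whenever $w\notin W_i\cup\dots\cup W_j$, the world $w$ lapses in at most $r$ of the updates $i+1,\dots,j$.

Thus, a lapse is a temporary retraction of a belief that the network holds both before and after the update.

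**Remark 7.** A block made of one revision followed by contractions has no lapses, since all its bottoms are contained in $W_t$. The simulations of [4] therefore have lapse number $0$.

Condition (SD) of [4] requires that $W_i\triangle W_l\supseteq W_j\triangle W_l$ for all $i<j<l$. Equivalently, no world changes its membership twice. The next definition describes the opposite extreme.

**Definition 8 (Complete Trajectory).** For $0\leq a<b\leq T$, the pair $(a,b)$ is an *absence* of a world $w$ if
$$w\notin W_a\cup\dots\cup W_{b-1},\qquad w\in W_b,\qquad\text{and either } a=0\text{ or }w\in W_{a-1}.$$
A trajectory is *complete* if every such pair is an absence of some world, and both $W_{t-1}\cap W_t$ and $W_{t-1}\setminus W_t$ are non-empty for every update $t$.

## 5 The Exact Cost of Simulation

The following theorem determines how the changes can be distributed over the updates, and not only their total number.

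**Theorem 9.** *Let $K_0,\dots,K_T$ be a trajectory, and let $r\geq0$ be an integer.*

1. *For every $(r+1)$-hop spanner $E$, there is a simulation with lapse number at most $r$, whose block $t$ consists of $\deg_E(t)$ moderate contractions followed by one lexicographic revision.*

2. *Suppose that the trajectory is complete. For every simulation with lapse number at most $r$ whose changes satisfy* (NT)*, there is an $(r+1)$-hop spanner $E$ such that each block $t$ has at least $\deg_E(t)+1$ changes.*

*Proof.* We begin with the first claim.

*Sentences:* For each absence $(a,b)$ of each world $w$, choose a path in $E$ from $a$ to $b$ with at most $r+1$ edges, and call it a *route* of $w$. For $(i,t)\in E$, let $P_{it}$ be the set of worlds that have a route using this edge.

In the initial state, the bottom is $W_0$ and all other worlds are tied. In block $t$, for each edge $(i,t)\in E$, contract by a sentence $\varphi$ with $[\neg\varphi]=P_{it}$. Then revise by a sentence whose set of worlds is $W_t$.

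*Induction:* Put
$$U_t=W_{t-1}\cup\bigcup_{(i,t)\in E}P_{it},\qquad Q_t=U_t\setminus W_t,\qquad Q_0=\mathbb M\setminus W_0 .$$
A world of $W_t\setminus W_{t-1}$ has an absence that ends at $t$. Hence, $W_t\subseteq U_t$.

Moreover, $P_{it}\subseteq Q_i$. Indeed, a world of $P_{it}$ is not in $W_i$. If its route starts at $i$, then either $i=0$ or the world is in $W_{i-1}$. Otherwise, its route has an edge that ends at $i$, so the world is in $U_i$.

We show by induction that, at the end of block $t$, the bottom is $W_t$ and the worlds of $Q_t$ are tied. For $t=0$, this describes the initial state. Let $t\geq1$ and $(i,t)\in E$. The worlds of $P_{it}$ are tied at the end of block $i$. From then until the contraction for $(i,t)$, they agree on every input sentence, for two reasons:

- They lie outside $W_{t'}$ for $i<t'<t$.
- They lie in no other set $P_{i't'}$ with $i<t'\leq t$. This is because routes are increasing, and distinct absences $(a,b)$ of one world give disjoint intervals $(a,b]$.

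They are therefore still tied when their turn comes, and by (C) that contraction adds exactly $P_{it}$ to the bottom. After the contractions of block $t$, the bottom is $U_t$. The revision then makes $W_t$ the bottom and leaves the worlds of $Q_t$ tied.

A world lapses in update $t$ only if $t$ is an interior vertex of one of its routes. A period of rejection contains interior vertices of at most one such route, and a route has at most $r$ of them. This proves the first claim.

We turn to the second claim.

*Stamps:* At any moment of the simulation, give each world outside the bottom a *stamp*. It is the index of the block in which the world last left the bottom, or $0$ if it has never been there.

We claim that tied worlds outside the bottom have equal stamps. This holds initially. Suppose that $u,v$ are tied and outside the bottom after a change in block $t$. By (NT), they were tied before it. If both were in the bottom, both now have stamp $t$. Otherwise, neither was, and they keep their equal stamps.

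By Remark 3, all worlds that a single change brings into the bottom therefore have the same stamp $i$. If this change lies in block $t$, label it $(i,t)$. A change that brings no world into the bottom gets no label. Let $E$ be the set of labels $(i,t)$ with $i<t$.

*Paths:* Let $a<b$, and let $w$ have the absence $(a,b)$. Let $t_1<\dots<t_l$ be the updates strictly between $a$ and $b$ in which $w$ lapses, so that $l\leq r$. Put $t_0=a$ and $t_{l+1}=b$.

For $j\leq l$, at the end of block $t_j$ the world $w$ is outside the bottom and has stamp $t_j$. It next enters the bottom during block $t_{j+1}$. Hence, $(t_j,t_{j+1})\in E$. It follows that $E$ is an $(r+1)$-hop spanner.

*The Additional Change:* Each change has at most one label, so it remains to find a change in block $t$ that yields no edge. Since $W_{t-1}\setminus W_t\neq\varnothing$, some change in the block removes a world from the bottom. Let $B$ and $B'$ be its old and new bottoms. If $B'\subseteq B$, it has no label.

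Otherwise, $B\cap B'=\varnothing$ by Remark 3. A world of $W_{t-1}\cap W_t$ is then missing from $B$ or from $B'$, although it is in the bottom at both ends of the block. So it leaves and re-enters the bottom within block $t$. The change that readmits it has the label $(t,t)$, which is not an edge. ∎

The first part needs paths only for the absences that actually occur. Under (SD), these all have the form $(0,b)$, so two changes per update suffice and nothing lapses, in agreement with [4]. For complete trajectories, summing over the blocks and applying Theorem 1 gives the following.

**Corollary 10.** *Among simulations of a complete trajectory that satisfy* (NT) *and have lapse number at most $r$, the least number of changes is exactly*
$$T+S_{r+1}(T).$$
*Every trajectory of length $T$ can be simulated within these bounds by lexicographic revision and moderate contraction. In particular, the worst-case cost is as follows.*

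| Lapse number at most | Number of changes |
|---|---|
| $0$ | $T(T+3)/2$ |
| $1$ | $\Theta(T\log T)$ |
| $2$ | $\Theta(T\log\log T)$ |
| $3$ | $\Theta(T\log^*T)$ |
| any fixed $r\geq1$ | $\Theta(T\alpha_{r+1}(T))$ |

*For $O(T)$ changes, a lapse number of order $\alpha(T)$ is necessary and sufficient in the worst case.*

A budget imposed on each single update is more restrictive.

**Corollary 11.** *Consider simulations of a complete trajectory that satisfy* (NT)*. With at most two changes per block, the least lapse number is $T-1$. With at most three, it lies between $\log_2T-2$ and $3\log_2T$.*

*Proof.* By Theorem 9, we must minimize $r$ over $(r+1)$-hop spanners with $\deg_E\leq1$ and $\deg_E\leq2$, respectively.

Every spanner contains all the edges $(t-1,t)$. If $\deg_E\leq1$, it has no others, and the least $r$ is $T-1$.

If $\deg_E\leq2$, fewer than $2^{r+2}$ vertices reach $T$ within $r+1$ edges. Hence, $T<2^{r+2}$.

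For the upper bound, we use the jump pointers of Myers [17]. Let $L_j=2^{j+1}-1$ and $E_0=\{(0,1)\}$. Let $E_{j+1}$ consist of $E_j$, its translate by $L_j$, and the edges $(0,L_{j+1})$ and $(2L_j,L_{j+1})$. At most two edges end at each vertex.

By induction, every vertex of $E_j$ is reached from $0$ within $j+1$ edges, and reaches $L_j$ within $2j+1$ edges. A further induction shows that $E_j$ is a $(3j+1)$-hop spanner. Take $j=\lfloor\log_2T\rfloor$, and restrict it to $\{0,\dots,T\}$. ∎

**Example 12 (Three Updates).** Without lapses, a complete trajectory with $T=3$ needs blocks of $2$, $3$ and $4$ changes. Thus, the two-step scheme of [4] already fails at update $2$.

If one lapse is allowed, the spanner $\{(0,1),(1,2),(0,2),(2,3)\}$ gives blocks of $2$, $3$ and $2$ changes. The worlds with absences $(0,3)$ and $(1,3)$ are briefly admitted in update $2$. They leave it tied with the worlds that have the absence $(2,3)$, and one contraction then recovers all three groups.

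## 6 Gradient Descent Attains the Worst Case

We now show that training produces complete trajectories. It suffices to find one in a window $K_\tau,\dots,K_{\tau+T}$ of the run, since a simulation of the run restricts to a simulation of the window.

Say that a world *dips between $p$ and $q$* if its logit is positive at times $p$ and $q$, and negative at all times strictly between.

**Remark 13.** Let $J=\{\tau-1,\dots,\tau+T+1\}$. Suppose that, for all $p,q\in J$ with $q\geq p+2$, some world dips between $p$ and $q$. Suppose also that some world is accepted at all the times $\tau,\dots,\tau+T$. Then $K_\tau,\dots,K_{\tau+T}$ is a complete trajectory. Indeed, $(p,q)=(\tau+a-1,\tau+b)$ supplies the absence $(a,b)$, and $(p,q)=(\tau+t-1,\tau+t+1)$ supplies a world dropped in the $t$-th update of the window.

### 6.1 Random Subset Sums

The weights attached to blank coordinates have zero gradient, and do not influence the other parameters. Switching on some blank coordinates therefore adds a fixed subset sum of random weights to the pre-activations. We need the following form of Lueker's theorem [16]; see also [6]. For completeness, we include a proof, which follows his volume-growth argument. Distances between vectors are taken in the maximum norm.

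**Lemma A.** *For all $d\geq1$ and $N,\kappa>0$, there is $c_0\in(0,1)$ such that the following holds for all sufficiently large $k$, depending only on $d,N,\kappa$. Let $X_1,\dots,X_k\in\mathbb R^d$ be independent, with $\Pr(X_j\in A)\geq\kappa\operatorname{vol}(A)$ for every Borel set $A\subseteq[-2N,2N]^d$. Then, with probability at least $1-e^{-c_0k}$, every point of $[-N,N]^d$ is within $e^{-c_0k}$ of a subset sum of the $X_j$. If $d=1$ and $N=1/2$, the same holds for every point of $[-c_0k,c_0k]$.*

*Proof.* By rescaling, assume that $N=1/2$. Put $I=[-1/2,1/2]^d$, $l=\lfloor k/2\rfloor$ and $\varepsilon=e^{-\kappa l/(8d)}$. Define
$$G_0=\varepsilon I,\qquad G_j=I\cap\big(G_{j-1}\cup(G_{j-1}+X_j)\big),\qquad \Phi_j=\frac1{\operatorname{vol}(G_j)}-1 .$$
Every point of $G_j$ is within $\varepsilon$ of a subset sum.

Condition on $G_{j-1}$. Let $v$ be its volume, and let $\Delta\in[0,v]$ be the volume gained at step $j$. Each point of $I\setminus G_{j-1}$ is gained with probability at least $\kappa v$. Hence, $\mathbb E\Delta\geq\kappa v(1-v)$, and
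$$\mathbb E(\Phi_{j-1}-\Phi_j)=\mathbb E\frac{\Delta}{v(v+\Delta)}\geq\frac{\mathbb E\Delta}{2v^2}\geq\frac\kappa2\Phi_{j-1}.$$
Thus, $\mathbb E\Phi_l\leq e^{-\kappa l/2}\varepsilon^{-d}$. Since $1-\operatorname{vol}(G_l)\leq\Phi_l$, Markov's inequality gives $1-\operatorname{vol}(G_l)<\varepsilon^d$, except with probability $e^{-\kappa l/4}$. In that case, every subcube of $I$ of side $\varepsilon$ meets $G_l$. So every point of $I$ is within $2\varepsilon$ of a subset sum of $X_1,\dots,X_l$.

Now let $d=1$. By the Chernoff bound, except with probability $2e^{-\kappa l/16}$, at least $\kappa l/4$ of the remaining variables lie in each of $[1/2,1]$ and $[-1,-1/2]$. Their partial sums come within $1/2$ of every point of $[-\kappa l/8,\kappa l/8]$. The first $l$ variables then correct the remainder. ∎

### 6.2 Networks with a Hidden Layer

Consider the architecture used in the experiments of [4], whose logit is
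$$b_0+\sum_{i=1}^H a_i\operatorname{ReLU}(w_i\cdot x+b_i).$$
All weights and biases are trained.

**Theorem 14.** *Let $\mathcal D$ be a training set with pairwise distinct binary inputs, in which both labels occur. There is $\beta=\beta(\mathcal D)>0$ such that, for all $H\geq5$ and $s>0$, there is $C=C(\mathcal D,H,s)$ with the following property. Let*
$$T\geq1,\qquad 0<\eta\leq\frac1{CT},\qquad m\geq C\log\frac1\eta .$$
*Append $m$ blank coordinates to the inputs, and draw all initial parameters independently from $\mathcal N(0,s^2)$. Then $K_1,\dots,K_{T+1}$ is a complete trajectory with probability at least $1-6e^{-\beta\lfloor H/5\rfloor}$.*

*Proof.* Let $\theta$ collect all parameters except the weights of the appended coordinates. It evolves by $\theta_{t+1}=\theta_t+\eta V(\theta_t)$, where $V$ is the negative gradient of the loss. For a function $f$ of $\theta$, write $\dot f=\nabla f\cdot V$.

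Call $\theta$ *mixed* if no hidden pre-activation vanishes on a training example and, after renumbering the hidden neurons:

- $a_1>0$ and $\dot b_1>0$;
- the vectors $(a_i,\dot a_i)$, for $i=2,\dots,5$, lie in four different open quadrants.

The mixed points form an open set, on which $V$ is continuous.

*Initialization:* Fix one example of each label. A vertex of the cube can be strictly separated from the other vertices by a hyperplane. So, for either example, the pairs $(w_i,b_i)$ that make a neuron active on that example alone contain a non-empty open cone. Both cones have probability at least $2\beta$, for some $\beta>0$ that depends only on $\mathcal D$.

Suppose that neuron $i$ is active only on the example $(x,y)$. Let $e$ be $y$ minus the sigmoid output of the network at $x$. Then
$$\dot a_i=e\,(w_i\cdot x+b_i),\qquad \dot b_i=e\,a_i .$$
Whatever the other neurons do, $e>0$ if $y=1$, and $e<0$ if $y=0$. Hence, each of the five required roles is secured by a choice of the example and of the sign of $a_i$. A given neuron matches that choice with probability at least $\beta$. Using five disjoint groups of $\lfloor H/5\rfloor$ neurons, we find that $\theta_0$ is mixed with probability at least $1-5\zeta$, where $\zeta=e^{-\beta\lfloor H/5\rfloor}$.

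*A Falling and a Rising Branch:* For $h\in\mathbb R^H$, define
$$Z(\theta,h)=b_0+\sum_{i=1}^Ha_i\operatorname{ReLU}(b_i+h_i),$$
$$Z^-(\theta,h)=b_0+\sum_{i=2}^5a_i(b_i+h_i),\qquad Z^+(\theta,h)=Z^-(\theta,h)+a_1(b_1+h_1).$$
Fix a mixed point $\theta^*$, and let $\gamma=a_1\dot b_1/2>0$, evaluated at $\theta^*$. Choose $h^*$ so that, at $\theta^*$, the number $b_i+h_i^*$ equals $0$ for $i=1$, equals $-1$ for $i>5$, and equals some $u_i>0$ for $i=2,\dots,5$. At $(\theta^*,h^*)$, we have
$$(Z^-,\dot Z^-)=\Big(b_0,\ \dot b_0+\sum_{i=2}^5a_i\dot b_i\Big)+\sum_{i=2}^5u_i\,(a_i,\dot a_i).$$
Four vectors in different open quadrants generate the whole plane with strictly positive coefficients. So we may choose the $u_i$ to make $(Z^-,\dot Z^-)=(0,-\gamma)$. Then $(Z^+,\dot Z^+)=(0,\gamma)$.

By continuity, there is $\delta>0$ such that the following hold whenever $\theta,\theta'$ are within $\delta$ of $\theta^*$ and $h$ is within $\delta$ of $h^*$. The point $\theta$ is mixed, with the same numbering; $Z(\theta,h)=\max\{Z^-(\theta,h),Z^+(\theta,h)\}$; and
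$$\nabla_\theta Z^-(\theta',h)\cdot V(\theta)\leq-\gamma/2,\qquad \nabla_\theta Z^+(\theta',h)\cdot V(\theta)\geq\gamma/2 .$$
By the mean value theorem, each update within this region lowers $Z^-$, and raises $Z^+$, by at least $\gamma\eta/2$.

*Placing the Dip:* Let $M$ bound the norm of $V$ on this region, and let $N$ be large. Suppose that $\theta_0$ is within $1/N$ of $\theta^*$, and that $\eta\leq1/(NT)$. Then $\theta_0,\dots,\theta_{T+2}$ stay within $(1+3M)/N\leq\delta$ of $\theta^*$.

Let $p,q\in\{0,\dots,T+2\}$ with $q\geq p+2$. Starting from $h^*$, first adjust $h_2$ and then $h_1$, so that
$$Z^-(\theta_p,h)=\gamma\eta/4,\qquad Z^+(\theta_q,h)=\gamma\eta/4 .$$
The second adjustment does not affect $Z^-$. The equations are affine in the adjusted variables, with coefficients $a_2$ and $a_1$ bounded away from $0$, and $Z^\pm(\theta^*,h^*)=0$. So the adjustments are $O(1/N)$, uniformly in $p,q,T,\eta$, and $h$ is within $\delta$ of $h^*$ for large $N$. Consequently,
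$$Z(\theta_t,h)\geq\gamma\eta/4\quad\text{for }t\in\{p,q\},\qquad Z(\theta_t,h)\leq-\gamma\eta/4\quad\text{for }p<t<q .$$
Solving only $Z^+(\theta_0,h)=\gamma\eta/4$ gives one further vector $h$, for which $Z(\theta_t,h)\geq\gamma\eta/4$ for all $t\leq T+2$.

The function $Z(\theta_t,\cdot)$ is Lipschitz, with the bounded constant $\sum_i|a_i|$. After enlarging $N$, all these vectors $h$ lie in $[-N,N]^H$, and moving them by at most $\eta/N$ preserves the signs above.

*From Vectors to Worlds:* Choose a compact set of mixed points that contains $\theta_0$ with probability at least $1-5.5\zeta$. Finitely many of the neighbourhoods just considered cover it. Hence, a single $N=N(\mathcal D,H,s)$ serves all its points.

Let $\xi_j\in\mathbb R^H$ be the weight vector of the $j$-th appended coordinate. The world that switches on exactly a set $S$ of appended coordinates has logit $Z(\theta_t,\sum_{j\in S}\xi_j)$. The $\xi_j$ are independent Gaussian vectors. For $C$ large, Lemma A shows that their subset sums come within $\eta/N$ of every point of $[-N,N]^H$, except with probability $\zeta/2$. Remark 13, with $\tau=1$, completes the proof. ∎

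### 6.3 A Single Neuron

In Theorem 14, the parameters move only a short distance. The next result shows that completeness can also persist over a very long run at a constant learning rate, and with a convex loss.

Consider one neuron with $3m$ inputs and logit $w\cdot x$. Its training set consists of the unit vectors $e_1,\dots,e_m$, labelled $1$, and $e_{m+1},\dots,e_{2m}$, labelled $0$. The last $m$ coordinates are blank.

**Theorem 15.** *There are absolute constants $C,c>0$ with the following property. Let $T\geq1$, let $\eta,s\in(0,1]$, and let*
$$m\geq C\log\frac{2T}{\eta s},\qquad \tau=\lceil10/\eta\rceil .$$
*If the initial weights are drawn independently from $\mathcal N(0,s^2)$, then $K_\tau,\dots,K_{\tau+T}$ is a complete trajectory with probability at least $1-e^{-cm}$.*

*Proof.* Put $g(u)=1/(1+e^u)$ and $\nu=-g'=g(1-g)$. Let $F(u)=u+\eta g(u)$, and let $F_t$ be its $t$-th iterate. Note that $3/4\leq F'<1$.

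For $j\leq m$, let $u_j$ and $-v_j$ be the initial weights of coordinates $j$ and $m+j$, which together form *pair $j$*. At time $t$, these weights are $F_t(u_j)$ and $-F_t(v_j)$. Switching on pair $j$ therefore adds
$$D_j(t)=F_t(u_j)-F_t(v_j)$$
to the logit. Define
$$\omega_t(z)=F_t'(z)-F_{t+1}'(z)=\eta\,\nu(F_t(z))F_t'(z),\qquad \rho_t=\omega_t(0),\qquad R_t=\omega_t/\rho_t .$$
Then $\omega_t>0$ and $\sum_t\omega_t\leq1$, and
$$D_j(t+1)-D_j(t)=\int_{u_j}^{v_j}\omega_t(z)\,dz=\rho_t\int_{u_j}^{v_j}R_t(z)\,dz .\tag{1}$$
We first establish a supplementary result.

**Lemma B.** *Let $\Lambda=e^3$ and $|z|\leq1$.*

*(a) $1/\Lambda\leq R_t(z)\leq\Lambda$.*

*(b) $\rho_t\geq\eta/\big(4(1+2\eta t)^3\big)$.*

*(c) If $t\geq9/\eta$, then $R_{t+1}(z)-R_t(z)$ is at most $0$ for $z\leq0$, and at least $z\rho_t/(2\Lambda^2)$ for $z\geq0$.*

*Proof of Lemma B.* (a) We have $(\log\nu)'=2g-1$ and $|(\log F')'|\leq\frac43\eta\nu$. The chain rule gives
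$$|(\log\omega_t)'|\leq1+\tfrac43\sum_{i<t}\omega_i\leq3 .$$

(b) Let $z_t=F_t(0)\geq0$. Since $e^{F(u)}\leq e^u(1+2\eta g(u))\leq e^u+2\eta$, we have $e^{z_t}\leq1+2\eta t$. Also, $\nu(z_t)\geq e^{-z_t}/4$. Finally, $F'\geq e^{-2\eta g}$ gives $F_t'(0)\geq e^{-2z_t}$. Multiplying these bounds proves (b).

(c) We have $\omega_{t+1}/\omega_t=\chi\circ F_t$, where $\chi=(\nu\circ F)F'/\nu$. Differentiation gives
$$(\log\chi)'=2(g\circ F-g)+\eta\nu\,(1-2g\circ F)+\frac{\eta\nu\,(1-2g)}{1-\eta\nu}.$$
On $[\log3,\infty)$, we have $g\leq1/4$, and $\nu$ is decreasing, so that $0\leq g-g\circ F\leq\eta g\nu$. Hence, on this interval,
$$(\log\chi)'\geq\eta\nu\,(2-6g)\geq\eta\nu/2 .$$
An iterate below $\log3$ grows by at least $\eta/4$ per step. So $F_t\geq\log3$ on $[-1,1]$ once $t\geq9/\eta$. It follows that $\log(R_{t+1}/R_t)$, which vanishes at $0$, has derivative at least $\omega_t/2\geq\rho_t/(2\Lambda)$ on $[-1,1]$. Together with (a) and $e^x-1\geq x$, this proves (c). ∎

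*Convexity:* Call pair $j$ *good* if $|v_j|\leq s$ and $u_j$ lies between $0$ and $v_j$. Call it *strong* if $u_j\in[0,s/3]$ and $v_j\in[2s/3,s]$. Let $J$ be as in Remark 13, and put
$$\rho=\frac{\eta}{4(2T+25)^3},\qquad \delta=\frac{\rho s^2}{12\Lambda^2},\qquad \mu=\frac{\rho\delta}2 .$$
Every $t\in J$ satisfies $9\leq\eta t\leq T+12$, and so $\rho_t\geq\rho$. By Lemma B(c), the signed integral $\int_{u_j}^{v_j}R_t$ is non-decreasing in $t\in J$ for every good pair. For a strong pair, it increases by at least $\delta$ at each step.

Let $S$ be a set of good pairs that includes a strong one, and let $f=\sum_{j\in S}D_j$. We claim that
$$f(t)\leq\max\{f(p),f(q)\}-\mu\qquad\text{for all }p<t<q\text{ in }J .\tag{2}$$
By (1), the quantity $\lambda(t)=(f(t+1)-f(t))/\rho_t$ increases by at least $\delta$ at each step. Hence, $\lambda(t-1)\leq-\delta/2$ or $\lambda(t)\geq\delta/2$. In the first case, $f$ falls by at least $\mu$ at every step from $p$ to $t$. In the second, it rises by at least $\mu$ at every step from $t$ to $q$. This proves (2).

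*Levelling the Endpoints:* Fix $p,q\in J$ with $q\geq p+2$, and let $\Omega=\omega_p+\dots+\omega_{q-1}$. Then $\Omega(0)\leq1$, and $1/\Lambda\leq\Omega(z)/\Omega(0)\leq\Lambda$ for $|z|\leq1$. For a good pair, put
$$X_j=\frac{2\Lambda}{s\,\Omega(0)}\big(D_j(q)-D_j(p)\big)=\frac{2\Lambda}{s}\int_{u_j}^{v_j}\frac{\Omega(z)}{\Omega(0)}\,dz .$$
For any other pair, put $X_j=0$. The $X_j$ are independent, and $|X_j|\leq2\Lambda^2$.

Fix $u_j\in[0,s/2]$. As $v_j$ runs from $u_j$ to $s$, the value $X_j$ increases from $0$ to at least $1$, with derivative at most $2\Lambda^2/s$. The case $u_j\in[-s/2,0]$ covers $[-1,0]$ in the same way. The Gaussian density is at least $1/(5s)$ on $[-s,s]$. Therefore,
$$\Pr(X_j\in A)\geq\kappa\operatorname{vol}(A)\quad\text{for every Borel set }A\subseteq[-1,1],\qquad\text{where }\kappa=\frac1{100\Lambda^2}.$$

Let $c_0$ be the constant of Lemma A for this $\kappa$, with $d=1$ and $N=1/2$. Put $k=\lfloor c_0m/4\rfloor$ and $\varepsilon=e^{-c_0k}$. For $C$ large, Lemma A applies to $k$ variables, and
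$$6\varepsilon\leq\mu\leq s,\qquad 2\Lambda^2\leq c_0k,\qquad k+2\leq c_0m .$$
Except with probability $e^{-k/225}$, some pair $j^*\in\{k+1,\dots,2k\}$ is strong. Except with probability $\varepsilon$, a subset sum of $X_1,\dots,X_k$ is within $\varepsilon$ of $-X_{j^*}$. Let $S$ consist of $j^*$ and the good pairs of that subset. Since $s\,\Omega(0)\leq2\Lambda$ and $|D_j(p)|\leq|u_j-v_j|\leq s$ for $j\in S$, we obtain
$$|f(q)-f(p)|\leq\varepsilon,\qquad |f(p)|\leq(k+1)s .$$

*Setting the Threshold:* The blank weights, divided by $s$, also satisfy Lemma A with the same $\kappa$. Except with probability $e^{-c_0m}$, their subset sums therefore come within $\varepsilon$ of every point of $[-c_0ms,c_0ms]$. In particular, there is such a sum $h$ with $|f(p)+h-3\varepsilon|\leq\varepsilon$.

Switch on the pairs of $S$ and the blank coordinates that make up $h$. The resulting world has logit $f(t)+h$. This lies in $[\varepsilon,5\varepsilon]$ at times $p$ and $q$. By (2), it is at most $5\varepsilon-\mu<0$ in between. So the world dips between $p$ and $q$.

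Moreover, the world $e_{j^*}$ is accepted at all times. Taking a union bound over $p$ and $q$, the hypotheses of Remark 13 fail with probability at most
$$e^{-k/225}+(T+3)^2e^{-c_0k}+e^{-c_0m}.$$
This is at most $e^{-cm}$, for suitable absolute constants $C$ and $c$. ∎

In this example, the loss of every training example decreases at every update. Each training prediction changes at most once, from wrong to right. A check of (SD) confined to the training set would therefore succeed, even though the belief sets of the network are as costly to follow as any trajectory of the same length.

**Remark 16 (Trained Bias).** The proof uses only the blank coordinates and pairs $j\leq m/2$. Let $m$ be even, and initialize the other pairs by $u_{j+m/2}=v_j$ and $v_{j+m/2}=u_j$. A trainable bias that starts at $0$ then has zero gradient at every step. So Theorem 15 also holds for a neuron with a trained bias, under this mirrored initialization.

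**Remark 17 (Number of Inputs).** Take $\eta=1/(CT)$ in Theorem 14, or fix $\eta$ and $s$ in Theorem 15. Then $O(\log T)$ inputs suffice, and this order is optimal. Indeed, there are at least $T^2/4$ pairs $(a,b)$ with $a\leq\lfloor T/2\rfloor<b$, and no world has two of them as absences. Every complete trajectory therefore has $n\geq2\log_2T-2$.

## 7 Conclusion

Under (SD), lexicographic revision and moderate contraction follow the training of a binary ANN with two operations per update and no lapses [4]. Without (SD), these two quantities cannot both remain bounded, and their optimal trade-off is exactly that between the size and the hop count of spanners of the line. In the two settings of Section 6, gradient descent attains this worst case with high probability.

Our upper bound uses knowledge of the whole trajectory and places no limit on the length of the input sentences. The constants of Theorem 14 depend on the training set, and we make no claim about the particular experiments of [4]. Within these limits, the results identify what a general account of training by belief change must contain. If it is to use boundedly many AGM changes per update and have a bounded lapse number, it needs an operation that creates new ties among worlds that the agent rejects.

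## References

[1] C. E. Alchourrón, P. Gärdenfors and D. Makinson. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50:510–530, 1985.

[2] N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University, 1987.

[3] T. Aravanis. Towards machine learning as AGM-style belief change. *International Journal of Approximate Reasoning*, 2025.

[4] T. Aravanis. Machine learning as iterated belief change à la Darwiche and Pearl. arXiv:2506.13157, 2025.

[5] A. Baltag, N. Gierasimczuk and S. Smets. Truth-tracking by belief revision. *Studia Logica*, 107, 2019.

[6] L. Becchetti *et al.* On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.

[7] H. L. Bodlaender, G. Tel and N. Santoro. Trade-offs in non-reversing diameter. *Nordic Journal of Computing*, 1, 1994.

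[8] R. Booth and T. Meyer. Admissible and restrained revision. *Journal of Artificial Intelligence Research*, 26, 2006.

[9] C. Boutilier. Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic*, 25, 1996.

[10] A. Darwiche and J. Pearl. On the logic of iterated belief revision. *Artificial Intelligence*, 89:1–29, 1997.

[11] Y. Gusev, E. Golikov and D. Yarotsky. The accuracy well: Nonmonotone accuracy dynamics at vanishing initialization. arXiv:2610.20439, 2026.

[12] H. Katsuno and A. O. Mendelzon. Propositional knowledge base revision and minimal change. *Artificial Intelligence*, 52:263–294, 1991.

[13] K. T. Kelly. The learning power of belief revision. In *Proceedings of TARK*, 1998.

[14] H. Le, L. Milenković and S. Solomon. Sparse Euclidean spanners with tiny diameter: A tight lower bound. arXiv:2112.09124, 2021.

[15] P. Liberatore. Iterated belief revision: From postulates to abilities. arXiv:2507.02319, 2025.

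[16] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12:51–62, 1998.

[17] E. W. Myers. An applicative random-access stack. *Information Processing Letters*, 17:241–248, 1983.

[18] A. C. Nayak. Iterated belief change based on epistemic entrenchment. *Erkenntnis*, 41, 1994.

[19] A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. In *Proceedings of NeurIPS*, 2020.

[20] R. Ramachandran, A. C. Nayak and M. A. Orgun. Three approaches to iterated belief contraction. *Journal of Philosophical Logic*, 41, 2012.

[21] N. Schwind, K. Inoue, S. Konieczny and P. Marquis. Iterated belief change as learning. In *Proceedings of IJCAI*, pages 4669–4677, 2025.

[22] M. Toneva *et al.* An empirical study of example forgetting during deep neural network learning. In *Proceedings of ICLR*, 2019.

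[23] A. C. Yao. Space-time tradeoff for answering range queries. In *Proceedings of STOC*, 1982.
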